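# The Exact Behavior of LASSO Data Attribution for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the distribution of the LASSO estimator that attributes a model's behavior to its training data, without any model of the learner. The estimator trains $M$ models on random subsets of $N$ data points and regresses their scores on the subsets, to recover each point's average marginal effect (AME). We prove that, for every bounded utility with non-negligible residual variance, its output is close in distribution to the true AMEs plus independent Gaussian noise, soft-thresholded. Two scalar equations give the noise level and the threshold. The result needs no sparsity, monotonicity or limit on interactions, and allows $N$ to be exponential in a small power of $M$. It follows that knockoffs control false discoveries of positive AMEs, up to a lower-order term, even when every data point affects the model. We also obtain the sharp constant in the $O(k\log N)$ models that the estimator needs to find $k$ equally responsible points.

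## 1 Introduction

A direct way to learn which training points cause a prediction is to run an experiment: train many models on random subsets of the data, and regress the prediction on the subsets. Lin et al. (2022) showed that this regression measures a causal quantity, the AME. They estimate it with the LASSO and select responsible points with knockoffs. Datamodels (Ilyas et al., 2022) use the same kind of regression. Each observation costs a training run, so a user needs to know how many runs are required and whether the selected points can be trusted.

Existing theory answers these questions only in part. Lin et al. bound the $L_2$ error up to an unspecified constant, for exactly or approximately sparse AMEs. Such a bound does not determine precision or recall. Their false discovery guarantee protects points that are conditionally independent of the score, and a deep network may have no such points. High-dimensional statistics offers exact descriptions of the LASSO (Bayati & Montanari, 2012; Thrampoulidis et al., 2015a; Han & Shen, 2022), but for a response that is linear, or a function of one linear index, up to independent noise. Nothing suggests that training a network has this form.

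We show that no such form is needed. Whatever the learner does, the LASSO behaves as it would in a linear model with independent noise. The learner enters only through its AMEs and one residual variance. Interactions of every order act like training noise, including interactions designed by an attacker.

The reason is that a score is a single number, so it carries few bits about the $N$ independent inclusion decisions. The experiment can therefore be coupled with a similar one whose subsets are independent of the regression residual. We show that this coupling is accurate uniformly over the coefficient vectors that the LASSO can choose.

Our contributions are:

- We couple the estimator with a thresholded Gaussian vector, with an error polynomially smaller than the noise on the selected coordinates (§3). One bound covers $M\asymp N$, $M\asymp k\log N$, and weak signals with few selections.
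- We bound the number of knockoff selections whose AME is zero or negative, without conditional independence (§4.1).
- We show that recall jumps from 0 to 1 at $M=2k\ln(N/k)/\rho$, where $\rho$ is the share of the score's mean square explained by the $k$ responsible points (§4.2).

Our bounds are non-asymptotic, but their exponents are small. They establish limiting behavior and are not numerical certificates at current experiment sizes.

## 2 The AME Regression

### 2.1 Notations

One experiment draws $p$ from a distribution $\mathcal P$ bounded away from 0 and 1. It includes each of the $N$ points in a subset $S$ independently with probability $p$, trains on $S$, and records a score $Q\in[0,1]$. Training may be random, and $U(S)=\mathbb E[Q\mid S,p]$ is the utility. The AME of point $n$ is
$$\theta_n=\mathbb E\big[U(S\cup\{n\})-U(S\setminus\{n\})\big].$$
For any fixed baseline $b(p)\in[0,1]$, set
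$$X_n=\frac{\mathbf 1\{n\in S\}-p}{\sqrt{p(1-p)}},\qquad Y=\frac{Q-b(p)}{\sqrt{p(1-p)}}.$$
Given $p$, the $X_n$ are independent, with mean 0 and variance 1. Conditioning on $p$ and on whether $n\in S$ gives $\mathbb E[XY]=\theta$. Write $\|\cdot\|$ for the Euclidean norm, and define
$$\sigma^2=\mathbb EY^2-\|\theta\|^2,\qquad s(\beta)^2=\mathbb E(Y-\langle X,\beta\rangle)^2=\sigma^2+\|\beta-\theta\|^2 .$$
From $M$ independent experiments we form a matrix $\mathbf X$ and a vector $y$. The estimator is any measurable choice of
$$\hat\beta\in\arg\min_\beta\ \frac1{2M}\|y-\mathbf X\beta\|^2+\lambda\|\beta\|_1 .$$

This uses the same trained models as Lin et al., with rows rescaled to have equal feature variance. When $p(1-p)$ is constant, the two regressions agree up to a constant factor. Our results concern the rescaled version.

### 2.2 Defining the Gaussian Model

Let $\operatorname{soft}(x;\vartheta)=\operatorname{sign}(x)(|x|-\vartheta)_+$, applied coordinatewise. For $g\sim\mathcal N(0,I_N)$, define
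$$\beta^g=\operatorname{soft}\big(\theta+\tau g/\sqrt M;\ \vartheta\big),\qquad \vartheta=\lambda/\gamma,$$
where $\tau,\gamma>0$ solve
$$\tau^2=\sigma^2+\mathbb E\|\beta^g-\theta\|^2,\qquad \gamma=1-\mathbb E\|\beta^g\|_0/M. \tag{1}$$
These are the equations of Bayati & Montanari (2012) for the linear model. They have a unique solution for every $\theta$ and all $\sigma,\lambda>0$ (Celentano et al., 2020, Theorem 1).

## 3 Exact Behavior of the AME Estimator

We use only the following properties of the experiment.

**Assumption 3.1.** The rows are i.i.d. copies of $(p,X,Y)$. Given $p$, the $X_n$ are independent and two-valued, with mean 0 and variance 1. With $\theta=\mathbb E[XY]$, a number $\Lambda\ge2$ satisfies
$$|X_n|,\ |Y|,\ 1/\sigma,\ \log(MN)\le\Lambda,\qquad 1/\Lambda\le\lambda\sqrt M\le\Lambda .$$

The dependence of $Y$ on $X$ is otherwise arbitrary. Typically $\Lambda=O(\log MN)$. The bound on $\sigma$ can always be enforced by adding a small independent perturbation to $Y$.

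Throughout, $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le\Lambda^Cb$ for an absolute constant $C$.

### 3.1 A Gaussian Description for Every Utility

**Theorem 3.2.** *Under Assumption 3.1, let $\max(1,\mathbb E\|\beta^g\|_0)\le d\le M$. There is a coupling of $\hat\beta$ and $g$ such that*
$$\mathbb P\Big(\|\hat\beta-\beta^g\|>d^{-1/128}\sqrt{d/M}\Big)\le\Lambda^C d^{-1/128},$$
*where $C$ is an absolute constant.*

Noise on $d$ selected coordinates has norm about $\tau\sqrt{d/M}$. The coupling error is a vanishing fraction of this once $d$ exceeds a large power of $\Lambda$. In particular, taking $d=M$ and $\Lambda=M^{o(1)}$ gives the exact error (using Lemma A.1):
$$\|\hat\beta-\theta\|^2=\tau^2-\sigma^2+o_{\mathbb P}(1).$$

### 3.2 Decoupling the Subsets from the Score

The proof starts from the following lemma, which uses the sequential coupling of Marton (1986).

**Lemma 3.3.** *Let $V$ be a function of $(X,Y)$ with at most $J$ values. On an enlarged probability space there is an $X'$ that, given $p$, has the law of $X$ and is independent of $V$, with the following properties. Let $\Delta=X-X'$ and $\pi_n=\mathbb P(\Delta_n\ne0)$. Then*
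$$\sum_n\pi_n^2\le\tfrac12\log J,$$
*and $\Delta=D+\zeta$, where $\mathbb E\|D\|^2\le2\Lambda^2\log J$ and the $\zeta_n$ are orthogonal with $\mathbb E\zeta_n^2\le4\Lambda^2\pi_n$.*

*Proof.* Draw $(p,V)$. For $n=1,\dots,N$, draw $(X_n,X'_n)$ from a maximal coupling of the law of $X_n$ given $(p,V,X_{<n})$ and the law of $X_n$ given $p$. Finally draw $Y$ given $(p,V,X)$. Given all earlier draws, the law of $X'_n$ depends only on $p$. This proves the independence claim.

Let $t_n$ be the total variation distance between the two laws at step $n$, so that $\pi_n=\mathbb Et_n$. Pinsker's inequality and the chain rule give
$$\sum_n\mathbb Et_n^2\le\tfrac12 I(X;V\mid p)\le\tfrac12\log J .$$
Let $D_n$ be the mean of $\Delta_n$ given the earlier draws. Then $|D_n|\le2\Lambda t_n$. The $\zeta_n=\Delta_n-D_n$ are martingale differences with $\mathbb E\zeta_n^2\le\mathbb E\Delta_n^2\le 4\Lambda^2\pi_n$. ∎

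**From the lemma to the theorem.** We take $V$ to be the rounded residual at a center $a$. Although $\|\Delta\|$ may be large, $\langle\Delta,\beta-a\rangle$ is small on a large cell of vectors $\beta$ around $a$. On that cell the regression is effectively a linear model with independent noise. Only $e^{o(M)}$ cells are needed to cover all candidates, so they can be controlled together. Appendix B carries this out and proves the theorem for $d\ge M^{31/32}$. Appendix C treats smaller $d$ by applying the lemma at a single center.

## 4 Practical Consequences

### 4.1 False Discoveries without Conditional Independence

Append $N$ knockoff columns, drawn given $p$ like $X$ and independently of everything else. Their coefficients in $\theta$ are zero. Run the LASSO on all $2N$ columns and, following Lin et al., set
$$W_n=(\hat\beta_n)_+-(\hat\beta_{N+n})_+ .$$
Fix a level $q\in(0,1)$ and a floor $t_0\ge1/(\Lambda\sqrt M)$, which we add to exclude negligible coefficients. Among $t_0$ and the values $|W_n|\ge t_0$, let $\hat t$ be the smallest $t$ with
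$$\#\{n:W_n\le-t\}\le q\,\#\{n:W_n\ge t\}.$$
Select $\hat S=\{n:W_n\ge\hat t\}$, or nothing if no such $t$ exists.

**Corollary 4.1.** *Let $\Lambda$ and $d$ be as in Theorem 3.2 for the augmented regression. With probability at least $1-\Lambda^Cd^{-1/128}$,*
$$\#\{n\in\hat S:\theta_n\le0\}\le q|\hat S|+\Lambda^Cd^{255/256}.$$

*Proof.* We may assume that $d$ exceeds a large power of $\Lambda$. Let $\varepsilon=d^{-1/128}$ and $u=\sqrt{\varepsilon/M}<t_0$, and define $W^g$ from $\beta^g$. On the good event of Theorem 3.2, $|W_n-W_n^g|\le u$ for all but $2\varepsilon d$ indices.

For $t>0$, let $A^\pm(t)=\#\{n\le N:\theta_n\le0,\ \pm W_n^g\ge t\}$. We use three facts.

1. $\mathbb EA^+(t)\le\mathbb EA^-(t)$. Indeed, if $\theta_n\le0$ then $\beta_n^g$ is stochastically smaller than its independent knockoff.
2. $\mathbb EA^+(t-u)-\mathbb EA^+(t+u)\lesssim\sqrt\varepsilon\,d$ for $t\ge t_0$. This follows from Lemma A.1(ii), after conditioning on the knockoff coordinate.
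3. $\mathbb E\sup_t|A^\pm(t)-\mathbb EA^\pm(t)|=O(\sqrt d)$. The $W_n^g$ are independent, so symmetrization leaves a random walk with at most $\|\beta^g\|_0$ steps. Doob's inequality bounds its maximum.

By Markov's inequality, the suprema in the third fact are at most $d^{3/4}$ with probability $1-O(d^{-1/4})$. Then, for all $t\ge t_0$,
$$\begin{aligned}\#\{n:\theta_n\le0,\ W_n\ge t\}&\le A^+(t-u)+2\varepsilon d\\&\le A^-(t+u)+\tilde O(\sqrt\varepsilon d)\\&\le\#\{n:W_n\le-t\}+\tilde O(\sqrt\varepsilon d).\end{aligned}$$
Take $t=\hat t$. ∎

The false discovery proportion is therefore at most $q+o(1)$ whenever $\Lambda=d^{o(1)}$ and $|\hat S|\ge d^{1-o(1)}$. This holds against an attacker who chooses the utility knowing $\mathcal P$ and $\lambda$, though not the sampled subsets.

### 4.2 The Number of Models Needed

Consider a sequence of problems with $\mathcal P$ fixed, $\sigma$ bounded below, $k\to\infty$, $N/k\to\infty$ and $\log N=k^{o(1)}$. Suppose that $k$ *responsible* points have AME $(1+o(1))\mu>0$ and all others have AME $o(\mu)$, uniformly. The other AMEs may all be non-zero and may together explain a constant share of the score. Suppose that $k\mu^2/\mathbb EY^2\to\rho\in(0,1)$, and take $t_0=M^{-1/2}$.

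**Corollary 4.2.** *Let $M\sim A\cdot2k\ln(N/k)/\rho$ for a constant $A>0$.*

1. *If $A>1$, then for some $\lambda\sim A^{-1/4}\mu$, the precision and recall of $\hat S$ tend to 1 in probability.*
2. *If $A<1$, then for every deterministic $\lambda=k^{\pm o(1)}/\sqrt M$, the recall tends to 0 in probability, at every threshold $t\ge t_0$.*

*Proof.* Apply Theorem 3.2 with $d=M=k^{1+o(1)}$ and $\Lambda=k^{o(1)}$. All but $o(k)$ coordinates of $\hat\beta$ are within $o(t_0)$ of $\beta^g$, so it suffices to study $\beta^g$. Write $v=\mathbb EY^2$ and $\ell=\ln(N/k)$. Then $M\mu^2\sim2A\ell v$.

(1) Set $\vartheta=A^{-1/4}\mu$ and fix $1<c<\sqrt A$. Suppose $\tau^2\le cv$. The Gaussian tail bound shows that the expected number of non-zero coordinates outside the responsible set is $o(k)$. It also gives
$$\mathbb E\|\beta^g-\operatorname{soft}(\theta;\vartheta)\|^2=O(k/M)=o(1).$$
Since $\|\operatorname{soft}(\theta;\vartheta)-\theta\|\le\|\theta\|$, the right side of the first equation in (1) is at most $v+o(1)$. By continuity that equation has a solution $\tau^2\in[\sigma^2,cv]$. The second equation gives $\gamma\to1$, and we set $\lambda=\gamma\vartheta$.

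Each responsible coordinate exceeds $(\mu-\vartheta)/2\gg t_0$ with probability $1-o(1)$. So, with probability tending to 1, $\hat t=t_0$ and $\hat S$ differs from the responsible set in $o(k)$ points.

(2) Let $\alpha=\vartheta\sqrt M/\tau$. Since $\gamma>0$, we have $2N\,\mathbb P(|g_1|>\alpha)\le M$. Hence $\alpha^2\ge(2-o(1))\ell$, that is,
$$\vartheta^2/\mu^2\ge(1-o(1))\,\tau^2/(Av).$$
As $\tau\ge\sigma$, the number $x=\min(1,\vartheta^2/\mu^2)$ is bounded below.

With probability $1-o(1)$, the noise on a given coordinate is $o(\vartheta)$. In that case $|\beta_n^g-\theta_n|\ge(1-o(1))\min(|\theta_n|,\vartheta)$. Equation (1) now gives
$$\tau^2\ge v(1-\rho+\rho x)-o(1)\ge vx-o(1).$$
Thus $\vartheta^2/\mu^2\ge x/A-o(1)$, which forces $\liminf\vartheta^2/\mu^2\ge1/A>1$. Each responsible coordinate is therefore zero with probability $1-o(1)$. ∎

For example, suppose an attack succeeds exactly when a majority of $k$ poisons is present, and $p=b(p)=1/2$. Then $\rho=2/\pi$, and the transition occurs at $\pi k\ln(N/k)$ models. Part 2 is a limit of this estimator, and we do not claim it for all estimators.

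## 5 Related Work

**Data attribution.** Lin et al. (2022) give the estimator and its sparse error bound. Saunshi et al. (2023) describe population datamodels through Fourier analysis. Recent estimators of Shapley and related values (Li & Yu, 2024; Li et al., 2026) have worst-case $L_2$ guarantees with $M$ at least linear in $N$. These results do not give the distribution of the LASSO.

**Exact LASSO theory.** The Gaussian description is due to Bayati & Montanari (2012), and was made non-asymptotic by Miolane & Montanari (2021) and Celentano et al. (2020). Oymak & Tropp (2018) and Han & Shen (2022) treat independent non-Gaussian entries. All of these assume a linear model.

Closest to our work, Thrampoulidis et al. (2015a) show that a single-index nonlinearity affects the squared error as noise would, for Gaussian designs with $M\asymp N$. We remove the index structure, the Gaussian design and the proportional scaling, and describe the whole estimator. Montanari & Saeed (2022) allow a fixed number of indices. For ridge regression, general nonlinear components were already known to act as noise (see Bartlett et al., 2021).

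More recently, Zhang et al. (2026) give an asymptotic surrogate for convex regularized estimation on non-Gaussian data with $M\asymp N$. Mesforush & Parhi (2026) prove LASSO universality for linearly dependent covariates in a sparse regime. For linear models, thresholds of the kind in §4.2 go back to Wainwright (2009).

**Inference.** Model-X knockoffs (Candès et al., 2018) test conditional independence. Directional guarantees are known in linear models (Barber & Candès, 2019; Freestone et al., 2026), where Weinstein et al. (2023) also derive knockoff power from equations (1). Bühlmann & van de Geer (2015) allow misspecification, under sparsity conditions.

**Techniques.** Besides Marton's coupling, we borrow an energy argument in the style of Frieze & Kannan (1999) and Maurey's random rounding. The soft-minimum Lindeberg comparison and the growth argument are adapted from the LASSO works above. What we add is the reduction of an arbitrary response to independent noise, cell by cell.

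## A Preliminaries

We may assume that $M\ge d\ge\Lambda^{C'}$ for any fixed $C'$, since Theorem 3.2 is otherwise trivial. By Hoeffding's inequality, $\langle X,h\rangle$ is sub-Gaussian with parameter $\tilde O(\|h\|)$.

"With high probability" (w.h.p.) means with failure probability $\tilde O(M^{-2})$. The objective values that we compare have second moments $\tilde O(1)$. Such failure events therefore change their expectations by $\tilde O(1/M)$.

### A.1 Cited Results

**(G) Gaussian comparison** (Gordon, 1985; Thrampoulidis et al., 2015b; in integrated form). Let $G\in\mathbb R^{M\times N}$, $z\in\mathbb R^M$ and $g\in\mathbb R^N$ be independent standard Gaussians. Let $h,u$ range over compact sets, let $f$ be continuous, and put
$$P=\min_h\max_u\{u^\top Gh+f(h,u)\},\qquad P'=\min_h\max_u\{\|h\|\langle z,u\rangle+\|u\|\langle g,h\rangle+f(h,u)\}.$$
Then $\mathbb EP\ge\mathbb EP'-\max\|h\|\|u\|$. If the sets are convex and $f$ is convex-concave, then also $\mathbb EP\le\mathbb EP'+\max\|h\|\|u\|$.

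**(E) Lower tails** (Boucheron et al., 2003). Let $Z$ be a function of independent inputs, and let $Z^{(m)}$ be its value when input $m$ is resampled. If $\sum_m\mathbb E[(Z^{(m)}-Z)_+^2\mid\text{inputs}]\le c$ almost surely, then $\mathbb P(Z<\mathbb EZ-t)\le e^{-t^2/4c}$.

**(Z) Gaussian coupling** (Zaitsev, 1987). For each $x>0$, a sum of independent centered variables bounded by $B$ can be coupled with a centered Gaussian of equal variance so that they differ by more than $x$ with probability at most $Ce^{-x/(CB)}$.

### A.2 Properties of the Gaussian Model

**Lemma A.1.**

*(i) $\tau\lesssim1$ and $1/\gamma\lesssim1$.*

*(ii) For $0<u\le\Lambda^{-2}$ and $x\ge0$, the probability that $|\theta_n+\tau g_n/\sqrt M|$ lies within $u/\sqrt M$ of $\vartheta+x$ is $\tilde O\big(u\,\mathbb P(\beta_n^g\ne0)+1/N\big)$.*

*(iii) $\mathbb E\sum_ng_n^2\mathbf 1\{\beta^g_n\ne0\}\lesssim d$, and*
$$\mathbb E\big(s(\beta^g)-\tau\big)^2+\mathbb E\big(\langle g,\beta^g\rangle/\sqrt M-\tau(1-\gamma)\big)^2\lesssim1/M .$$

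*Proof.* (i) Let $\alpha=\vartheta\sqrt M/\tau$. Each coordinate is non-zero with probability at least $\mathbb P(|g_1|>\alpha)$, so $N\mathbb P(|g_1|>\alpha)\le M(1-\gamma)$. The derivative of the soft-thresholding risk in $|\theta_n|$ is at most $2|\theta_n|$, so
$$\mathbb E(\beta_n^g-\theta_n)^2\le\theta_n^2+\tfrac{\tau^2}M\mathbb E(|g_1|-\alpha)_+^2\le\theta_n^2+\tfrac{\tau^2}M\mathbb P(|g_1|>\alpha).$$
Summing gives $\gamma\tau^2\le\mathbb EY^2\le\Lambda^2$. This suffices if $\gamma\ge1/2$. Otherwise,
$$M/2\le\mathbb E\|\beta^g\|_0\le N\mathbb P(|g_1|>\alpha/2)+4M\|\theta\|^2/(\alpha\sigma)^2,$$
so $\alpha\lesssim1$. Then $\lambda^2M=\gamma^2\alpha^2\tau^2\le\gamma\alpha^2\Lambda^2$ bounds $\gamma$ from below.

(ii) For real $z$ and $0<w\le1/\Lambda$, we have $\mathbb P(|g_1-z|\le w)\lesssim w\,\mathbb P(g_1>z)+1/N$. This is immediate when $z\le0$ or $z>1+\sqrt{2\log N}$. In between, the density varies by a bounded factor on the interval, and at $z$ it is at most $(1+z)\mathbb P(g_1>z)$. Apply this to both signs with $w=u/\tau$.

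(iii) The first bound follows by splitting at $g_n^2=4\log(2N)$. Next, $s(\beta^g)$ is $\tau/\sqrt M$-Lipschitz in $g$ and has second moment $\tau^2$. By Stein's identity, $\langle g,\beta^g\rangle/\sqrt M$ has mean $\tau(1-\gamma)$. By the first bound, its expected squared gradient is $\tilde O(1/M)$. The Gaussian Poincaré inequality gives both claims. ∎

For $1\le R\lesssim1$, define
$$K_R=\{\beta:\|\beta\|\le R,\ \|\beta\|_1\le R\sqrt M\},\qquad F_g(\beta)=\tfrac12\big(s(\beta)-\langle g,\beta\rangle/\sqrt M\big)_+^2+\lambda\|\beta\|_1 .$$
W.h.p. $\|\beta^g\|\lesssim1$ and $\|\beta^g\|_0\le2M$. So for a large enough $R\lesssim1$, we have $\beta^g\in K_R$ w.h.p., and also $\mathbb E\beta^g\in K_R$. Below, $\varphi$ denotes a 1-Lipschitz function with $\varphi(0)=0$.

**Lemma A.2.** *For $0<t\le1$,*
$$\mathbb E\min_{K_R}(F_g+t\varphi)\ge\mathbb EF_g(\beta^g)+t\,\mathbb E\varphi(\beta^g)-\tilde O(t^2+1/M).$$

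*Proof.* Let $r=\gamma\tau$, $s_g=s(\beta^g)$, $r_g=s_g-\langle g,\beta^g\rangle/\sqrt M$ and $w=\beta-\beta^g$. We combine three inequalities:
$$rx-\tfrac12r^2\le\tfrac12x_+^2\le rx-\tfrac12r^2+\tfrac12(x-r)^2,$$
$$\lambda\|\beta\|_1\ge\lambda\|\beta^g\|_1+\gamma\langle\theta+\tau g/\sqrt M-\beta^g,w\rangle,$$
$$s(\beta)\ge s_g+\langle\beta^g-\theta,w\rangle/s_g+c\|w\|^2 .$$
The second is the optimality condition for soft thresholding. The third holds w.h.p. on $K_R$ with $1/c\lesssim1$, because $\nabla^2s\succeq\sigma^2s^{-3}I$. The terms in $\langle g,w\rangle$ cancel, leaving
$$F_g(\beta)-F_g(\beta^g)\ge rc\|w\|^2-|\tau-s_g|\,\|w\|-\tfrac12(r_g-r)^2 .$$
Add $t\varphi(\beta)-t\varphi(\beta^g)\ge-t\|w\|$, minimize over $\|w\|$, and apply Lemma A.1(iii). ∎

## B Proof of Theorem 3.2 for $d\ge M^{31/32}$

Set $\delta=M^{-1/16}$ and $\eta=\delta^7$. Let $B\lesssim1$ be large enough in terms of $R$ and $\Lambda$.

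We first work with a clipped loss $\psi$. It is even and $C^3$, equals $t^2/2$ on $[-B,B]$, and is affine beyond $B+1$, with $0\le\psi''\le1$ and $|\psi'''|\le C$. Its conjugate $\psi^*$ is continuous on its domain, a closed subinterval of $[-B-1,B+1]$. Also $\psi^*(u)\ge u^2/2$, with equality for $|u|\le B$. Writing $\mathbf X_m$ for row $m$, let
$$L(\beta)=\frac1M\sum_m\psi\big(y_m-\langle\mathbf X_m,\beta\rangle\big)+\lambda\|\beta\|_1 .$$

### B.1 Covering by Cells

For $a\in K_R$, let $V$ be $Y-\langle X,a\rangle$ rounded to the nearest multiple of $1/M$. Lemma 3.3 applies with $\log J\lesssim1$. Let $T(a)$ consist of the coordinate vectors together with an orthonormal eigenbasis of $\mathbb EDD^\top$. Define the convex cells
$$C_a=\{\beta\in K_R:|\langle v,\beta-a\rangle|\le\eta\ \ \forall v\in T(a)\},$$
$$C_a^+=\{\beta\in K_{2R}:|\langle v,\beta-a\rangle|\le2\eta\ \ \forall v\in T(a)\}.$$
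For $\beta\in C_a^+$ and $h=\beta-a$, Lemma 3.3 gives
$$\mathbb E\langle\Delta,h\rangle^2\le8\eta^2\,\mathbb E\|D\|^2+8\Lambda^2\|h\|_\infty\|\pi\|\,\|h\|\lesssim\eta. \tag{2}$$

**Lemma B.1.** *$K_R$ is covered by $\exp(\tilde O(\eta^{-2}))$ cells $C_a$.*

*Proof.* Given $\beta\in K_R$, start at $a=0$. While $\beta\notin C_a$, choose $v\in\pm T(a)$ with $\langle v,\beta-a\rangle>\eta$, and replace $a$ by the projection of $a+\eta v$ onto $K_R$. Each step lowers $\|\beta-a\|^2$ by at least $\eta^2$. So there are at most $R^2/\eta^2$ steps, each with at most $4N$ possible moves. ∎

### B.2 Comparison within a Cell

**Lemma B.2.** *For every $a\in K_R$,*
$$\mathbb E\min_{C_a}(L+\varphi)\ge\mathbb E\min_{C_a^+}(F_g+\varphi)-\tilde O(\delta),\qquad \mathbb E\min_{C_a^+}L\le\mathbb E\min_{C_a}F_g+\tilde O(\delta).$$

*Proof.* Apply the coupling independently to each row. This gives a vector $\mathbf V=(V_m)$, a matrix $\mathbf X'$, and row differences $\boldsymbol\Delta_m$. For a matrix $Z$ and $h=\beta-a$, define
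$$H(Z,\beta)=\frac1M\sum_m\psi\big(V_m-\langle Z_m,h\rangle\big)+\lambda\|\beta\|_1+\varphi(\beta).$$

**Step 1: decoupling.** Since $\psi$ is Lipschitz,
$$|L(\beta)+\varphi(\beta)-H(\mathbf X',\beta)|\lesssim\frac1M+\frac1M\sum_m|\langle\boldsymbol\Delta_m,h\rangle| .$$
By (2), symmetrization and contraction, the expected supremum of the right side over $C_a^+$ is at most
$$\tilde O(\sqrt\eta)+4\,\mathbb E\sup_h|\langle\xi,h\rangle|,\qquad \xi=\frac1M\sum_m\epsilon_m\boldsymbol\Delta_m,$$
where the $\epsilon_m$ are independent signs.

There are $\tilde O(\eta^{-2})$ coordinates with $\pi_n>\eta$. Each contributes at most $2\eta\,\mathbb E|\xi_n|\lesssim\eta/\sqrt M$. On the other coordinates, Bernstein's inequality gives $\mathbb E\max|\xi_n|\lesssim\sqrt{\eta/M}+1/M$, while $\|h\|_1\lesssim\sqrt M$. Therefore
$$\mathbb E\sup_{C_a^+}|L+\varphi-H(\mathbf X',\cdot)|\lesssim\sqrt\eta+\frac1{\eta\sqrt M}\lesssim\delta. \tag{3}$$

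**Step 2: discretization.** Let $\mathcal N=C_a^+\cap\delta^2M^{-1/2}\mathbb Z^N$. The $\ell_1$ bound gives $|\mathcal N|\le(2N+1)^{2RM/\delta^2}$.

Given $\beta\in C_a$, round each coordinate independently and without bias to an adjacent lattice value, and call the result $\beta'$. The variances sum to at most $\delta^2M^{-1/2}\|\beta\|_1\le R\delta^2$. No sign is reversed, so $\|\beta'\|_1$ has mean $\|\beta\|_1$ and variance at most $R\delta^2$. Also
$$\mathbb E\|Z(\beta'-\beta)\|^2/M\le R\delta^2\max Z_{mn}^2 .$$
By Hoeffding's inequality, $|\langle v,\beta'-\beta\rangle|\le\eta$ for all $v\in T(a)$ w.h.p. Markov's inequality now yields one rounding that lies in $\mathcal N$ and meets all these bounds up to a constant. Thus, for every $Z$,
$$\min_{\mathcal N}H(Z,\cdot)\le\min_{C_a}H(Z,\cdot)+\tilde O(\delta)\big(1+\max|Z_{mn}|\big). \tag{4}$$

**Step 3: Gaussian entries.** Condition on all $(p_m,V_m)$. The entries of $\mathbf X'$ are then independent, with mean 0 and variance 1. Let $G$ be an independent standard Gaussian matrix. With $\kappa=\delta^{-3}$, put
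$$\Phi(Z)=-\frac1{\kappa M}\log\sum_{\beta\in\mathcal N}e^{-\kappa MH(Z,\beta)}=\min_{\mathcal N}H(Z,\cdot)+\tilde O(\delta).$$
Let $\langle\cdot\rangle_Z$ denote the average over $\mathcal N$ with weights proportional to the summands. Differentiation and Hölder's inequality give
$$|\partial_{mn}^3\Phi(Z)|\lesssim\frac{\kappa^2}M\big\langle|h_n|^3\big\rangle_Z .$$
Moving one entry by at most $2\Lambda$ changes each exponent by $\tilde O(\kappa\eta)\le1$. It therefore changes this average by at most a factor $e^2$.

Differentiate $\mathbb E\Phi(Z_t)$ along $Z_t=\sqrt t\,\mathbf X'+\sqrt{1-t}\,G$. For each entry $x$, we have $\mathbb E[xf(x)]=\mathbb Ef'(x)$ exactly in the Gaussian case. For an entry of $\mathbf X'$, the same holds up to $\tilde O(\sup_{[-\Lambda,\Lambda]}|f''|)$. The second derivatives of $\Phi$ cancel, so
$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb E\Phi(Z_t)\Big|\lesssim\frac{\kappa^2}M\sum_{m,n}\mathbb E\big\langle|h_n|^3\big\rangle_{Z_t}\lesssim\kappa^2\eta=\delta .$$
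Hence
$$\mathbb E\min_{\mathcal N}H(\mathbf X',\cdot)=\mathbb E\min_{\mathcal N}H(G,\cdot)+\tilde O(\delta). \tag{5}$$

**Step 4: Gaussian comparison.** Write $\psi(x)=\max_u(ux-\psi^*(u))$ and apply (G), using the symmetry of $G$ and $g$. At a cost of $\tilde O(M^{-1/2})$, the loss term of $H(G,\beta)$ is replaced by
$$A(h)=\max_u\frac1M\Big[\langle u,w\rangle-\|u\|\langle g,h\rangle-\sum_m\psi^*(u_m)\Big],\qquad w=\mathbf V+\|h\|z .$$
Let $\tilde s=\|w\|/\sqrt M$ and $x=\langle g,h\rangle/\sqrt M$. Since $\psi^*(u)\ge u^2/2$, we always have $0\le A(h)\le\frac12(\tilde s-x)_+^2$.

W.h.p., uniformly on $C_a^+$, we have $\|w\|_\infty\lesssim1$, $|x|\lesssim1$, and
$$\tilde s^2=\mathbb EV^2+\|h\|^2+\tilde O(M^{-1/2})=\mathbb E\big(V-\langle X',h\rangle\big)^2+\tilde O(M^{-1/2}).$$
By (2), $\tilde s=s(\beta)+\tilde O(\sqrt\eta)\ge\sigma/2$. None of these bounds involves $B$. So for $B$ large enough, $u=w(\tilde s-x)_+/\tilde s$ lies in $[-B,B]^M$, and it attains the upper bound on $A(h)$. Finally, $|\langle g,a\rangle|\lesssim1$ w.h.p. We conclude that
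$$\mathbb E\sup_{C_a^+}\big|A(h)+\lambda\|\beta\|_1-F_g(\beta)\big|\lesssim\delta. \tag{6}$$

**Conclusion.** Up to errors of $\tilde O(\delta)$, (3)–(6) give
$$\mathbb E\min_{C_a}(L+\varphi)\ge\mathbb E\min_{\mathcal N}H(\mathbf X',\cdot)\ge\mathbb E\min_{C_a^+}H(G,\cdot)\ge\mathbb E\min_{C_a^+}(F_g+\varphi).$$
With $\varphi=0$, the convex case of (G) likewise gives
$$\mathbb E\min_{C_a^+}L\le\mathbb E\min_{\mathcal N}H(\mathbf X',\cdot)\le\mathbb E\min_{C_a}H(G,\cdot)\le\mathbb E\min_{C_a}F_g .\qquad∎$$

### B.3 From Optimal Values to the Estimator

**Combining the cells.** Let $Z_a=\min_{C_a}(L+\varphi)$. Resampling one row raises $Z_a$ by at most $1/M$ times the new row's loss at the old minimizer. That loss has conditional second moment $\tilde O(1)$, so (E) applies with $c\lesssim1/M$. A union bound over the cells of Lemma B.1 gives
$$\mathbb E\min_aZ_a\ge\min_a\mathbb EZ_a-\tilde O\big(1/(\eta\sqrt M)\big).$$
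By Lemma B.2,
$$\mathbb E\min_{K_R}(L+\varphi)\ge\mathbb E\min_{K_{2R}}(F_g+\varphi)-\tilde O(\delta). \tag{7}$$

**Constructing the coupling.** Fix $R\ge\Lambda^3$ large enough that $\beta^g\in K_R$ w.h.p. and $\mathbb E\beta^g\in K_R$. Let $\tilde\beta$ be any measurable minimizer of $L$ over $\|\beta\|\le2R$. Since $\lambda\|\tilde\beta\|_1\le L(0)\le\Lambda^2/2$, it lies in $K_{2R}$.

Take $a=\mathbb E\beta^g$. Each $\langle v,\beta^g\rangle$ with $v\in T(a)$ is $\tau/\sqrt M$-Lipschitz in $g$, and $\eta=M^{-7/16}$. So $\beta^g\in C_a$ w.h.p., and Lemma B.2 gives
$$\mathbb EL(\tilde\beta)\le\mathbb EF_g(\beta^g)+\tilde O(\delta).$$
Applying (7) at radius $2R$ to $t\varphi$, followed by Lemma A.2, gives
$$\mathbb EL(\tilde\beta)+t\,\mathbb E\varphi(\tilde\beta)\ge\mathbb EF_g(\beta^g)+t\,\mathbb E\varphi(\beta^g)-\tilde O(\delta+t^2).$$
Subtract, take $t=\sqrt\delta$, and repeat with $-\varphi$. We obtain $|\mathbb E\varphi(\tilde\beta)-\mathbb E\varphi(\beta^g)|\lesssim M^{-1/32}$, uniformly in $\varphi$. Kantorovich–Rubinstein duality gives a coupling with
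$$\mathbb E\|\tilde\beta-\beta^g\|\lesssim M^{-1/32}. \tag{8}$$

**Removing the constraint and the clipping.** By (8), $\|\tilde\beta\|<2R$ with probability $1-\tilde O(M^{-1/32})$. Let $\beta^{(m)}$ minimize the same objective with row $m$ omitted. Adding the two optimality inequalities shows that
$$|y_m-\langle\mathbf X_m,\tilde\beta\rangle|\le|y_m-\langle\mathbf X_m,\beta^{(m)}\rangle| .$$
Since $\beta^{(m)}$ is independent of row $m$, the right side is below $B$ for all $m$ w.h.p. On these events $\tilde\beta$ is a local, hence global, LASSO minimizer.

All LASSO minimizers have the same residuals. On the same events, the last point of the segment from $\tilde\beta$ to $\hat\beta$ that lies in the ball therefore also minimizes $L$. Redefine $\tilde\beta$ to be this point. Bound (8) applies to the new choice, so with probability $1-\tilde O(M^{-1/32})$ it is interior, and hence equal to $\hat\beta$.

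If $d\ge M^{31/32}$, then $d^{-1/128}\sqrt{d/M}\ge M^{-3/128}$. Markov's inequality applied to (8) gives failure probability $\tilde O(M^{-1/128})$, as required. ∎

## C Proof of Theorem 3.2 for $d<M^{31/32}$

Let $\omega=d^{-1/64}$, so that $\sqrt{d/M}\le\omega$. All events below hold with probability $1-\tilde O(1/d)$.

Let $a=\operatorname{soft}(\theta;\vartheta)$. Each coordinate in its support is non-zero in $\beta^g$ with probability at least $1/2$, so $\|a\|_0\le2d$. Since $|\beta_n^g-a_n|\le\tau|g_n|/\sqrt M$, Lemma A.1(iii) gives $\mathbb E\|\beta^g-a\|^2\lesssim d/M$. By (1),
$$|\tau-s(a)|\lesssim\omega,\qquad 0\le\vartheta-\lambda\lesssim\omega/\sqrt M .$$

**The scores are Gaussian.** Define $Z=a+\mathbf X^\top(y-\mathbf Xa)/M$, which has mean $\theta$. Use the coupling of §B.1 at the center $a$. Since $\mathbb E[X'V]=0$,
$$Z_n-\theta_n=\frac1M\sum_m\mathbf X'_{mn}V_m+\frac1M\sum_m\big(\boldsymbol\Delta_{mn}V_m-\mathbb E[\Delta_nV]\big)+\tilde O(1/M).$$
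We have $\|\mathbf V\|_\infty\lesssim1$ and $\|\mathbf V\|/\sqrt M=\tau+\tilde O(\omega)$.

Given all $(p_m,V_m)$, the columns of $\mathbf X'$ are independent. Applying (Z) to each column yields a standard Gaussian vector $g$ for which the first term is $\|\mathbf V\|g_n/M+\tilde O(1/M)$ for all $n$. The second term is $\tilde O(\sqrt{\pi_n/M}+1/M)$ for all $n$, by Bernstein's inequality after truncating $V$ at $\tilde O(1)$. Thus
$$Z=\theta+\tau g/\sqrt M+e,\qquad|e_n|\lesssim(\omega+\sqrt{\pi_n})/\sqrt M .$$
Only $\tilde O(\omega^{-4})=\tilde O(d^{1/16})$ coordinates have $\pi_n>\omega^2$. Hence
$$\|e_T\|\lesssim\omega\sqrt{d/M}\qquad\text{for every }T\subseteq[N]\text{ with }|T|\le5d. \tag{9}$$

Let $\mathcal I=\{n:|Z_n|\ge\lambda-\sqrt{\omega/M}\}$. If $n\in\mathcal I$ and $\pi_n\le\omega^2$, then $|\theta_n+\tau g_n/\sqrt M|\ge\vartheta-2\sqrt{\omega/M}$. By Lemma A.1(ii), the expected number of indices satisfying this last inequality is at most $d+\tilde O(\sqrt\omega d+1)$. A Chernoff bound gives $|\mathcal I|\le2d$ and $\|\beta^g\|_0\le2d$. As $\|g\|_\infty\lesssim1$, we also have $\|\beta^g-a\|\lesssim\sqrt{d/M}$.

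**Solving the LASSO.** Let $E=I_N-\mathbf X^\top\mathbf X/M$. The covariance bound for isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1), with a union bound over $T$, gives
$$\|E_{TT}\|_{\rm op}\lesssim\sqrt{d/M}\le\omega\qquad\text{for all }|T|\le12d. \tag{10}$$
The LASSO solutions are the fixed points of $\Gamma(\beta)=\operatorname{soft}(Z+E(\beta-a);\lambda)$. Consider the non-empty closed set
$$\mathcal S=\big\{\beta:\|\beta\|_0\le3d,\ \|\beta-\beta^g\|\le\sqrt{d/M}\big\}.$$

For $\beta\in\mathcal S$, (10) shows that $E(\beta-a)$ has norm $\tilde O(\omega\sqrt{d/M})$ on any set of at most $5d$ coordinates. So at most $d$ of its entries reach $\sqrt{\omega/M}$ in magnitude. Since $|\mathcal I|\le2d$, at most $3d$ entries of $Z+E(\beta-a)$ reach $\lambda$ in magnitude. In particular $\Gamma(\beta)$ is $3d$-sparse.

Comparing $\Gamma(\beta)$ with $\beta^g$ on the union of their supports, and using (9), gives
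$$\|\Gamma(\beta)-\beta^g\|\lesssim\omega\sqrt{d/M}.$$
Thus $\Gamma$ maps $\mathcal S$ into itself. By (10), it is a contraction there with factor $\tilde O(\omega)<1$. Its fixed point is a LASSO solution within $\tilde O(\omega\sqrt{d/M})$ of $\beta^g$.

Every other solution has the same residuals. It is therefore supported on the at most $3d$ coordinates where the argument of $\operatorname{soft}$ at the fixed point reaches $\lambda$ in magnitude. By (10), those columns of $\mathbf X$ are linearly independent, so the solution is unique. Finally, $\tilde O(\omega)\le d^{-1/128}$ because $d\ge\Lambda^{C'}$. ∎
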